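# The optimal control of a queue with two identical servers is intractable

Claude

*Autonomous unpublished manuscript*

**Summary.** For a multiclass queue with one server, conservation laws identify the achievable region and deliver an optimal index policy in polynomial time. With parallel servers the index policy is nearly optimal, and Yao asked in 1999 whether that problem too is solvable in polynomial time. We prove unconditionally that it is not. For the discrete time Klimov model with Poisson arrivals, linear holding costs and two identical pre-emptive non-idling servers, computing the minimal average cost to a prescribed number of digits is EXPTIME-complete. We then dispense with classes, cost differences and feed-back. For the discrete time $M/G/2$ queue with Bernoulli arrivals and unobserved service times from one tabulated distribution, minimizing the mean response time is strongly NP-hard. Both results use loads close to 1, and neither excludes approximation within a fixed factor.

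*Keywords:* Achievable region; Computational complexity; Gittins index; Klimov model; Parallel servers; Work decomposition

## 1. Introduction

The scheduling of a single server is well understood. Index policies are optimal for the feed-back queue of Klimov (1974) and for the $M/G/1$ queue with unknown service times (Gittins, 1989). Bertsimas and Niño-Mora (1996) explained such results by showing that the achievable performances form a polyhedron over which a greedy algorithm optimizes.

For identical servers in parallel, exact results such as those of Weber (1982) are scarce, and attention has turned to guarantees. Following the work of Weiss (1992) on batches of jobs, Dacre *et al.* (1999) proved that the index policy comes within an additive constant of optimality for a general multiclass queue. Further guarantees are due to Glazebrook and Niño-Mora (2001), Scully *et al.* (2020) and Hong and Scully (2023). These leave open whether an exact theory exists. In the discussion of Dacre *et al.* (1999), Yao observed that it was not even known whether their problem could be solved in time polynomial in the number of classes.

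The closest earlier result is that of Papadimitriou and Tsitsiklis (1999), who proved that the control of a closed queuing network is EXPTIME-complete. Their construction has many servers, each responsible for particular classes, and a prescribed population of jobs. The undecidability theorem of Gamarnik and Katz (2009) also concerns networks. For identical servers, hardness is known for finite lists of individually specified jobs, whether deterministic (Bruno *et al.*, 1974; Du *et al.*, 1990) or stochastic and non-pre-emptive (Moseley *et al.*, 2026). We know of no hardness result for the steady state control of a single station with identical servers. There any server may take any job, jobs evolve independently, and the arrivals cannot be arranged to present a chosen collection of jobs.

We show that two servers nevertheless suffice for EXPTIME-hardness, and that NP-hardness survives even when all jobs are statistically identical. The mechanism is as follows. An urgent arrival displaces one of the two jobs in service, so a good controller keeps one of them cheap to displace. If each job passes through a pattern of cheap and expensive states, the patterns on the two servers must interlock. This turns independent jobs into communicating processes. A small waiting charge then makes the controller minimize the number of processes that it uses.

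Section 2 states the results. Section 3 expresses a computation through communicating processes, and Section 4 realizes these in a multiclass queue. Section 5 develops a work decomposition law which transfers the construction to a single class. Section 6 contains comments and open questions.

## 2. The two-server problem

### 2.1. Models

Time is slotted and the system starts empty. In each slot the arrivals join, the controller assigns the two servers to distinct jobs, and each chosen job receives one unit of service. Admissible controls are non-anticipative and non-idling. They may randomize, pre-empt and use the whole history. Work arrives at a rate below 2.

(a) In the *multiclass model*, jobs of class $i\in E$ arrive in independent Poisson streams of rates $\lambda_i$. A class $i$ job which is served joins class $j$ with probability $p_{ij}$, and otherwise leaves. Each class $i$ job present at a decision epoch costs $c_i>0$. This is the example in Section 3.1 of Dacre *et al.* (1999), with unit service times.

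(b) In the *single-class model*, one job arrives in each slot with probability $p$, independently. Service times are independent, with a common distribution of finite support given by its list of hazard rates. The controller sees how much service each job has received, but not how much remains. Every job costs 1 per slot, so the average cost is $p$ times the mean response time.

Write $Z^u$ for the upper limit of the expected average cost under control $u$, and $Z^{\rm OPT}=\inf_u Z^u$. All data are rational.

### 2.2. Results

*Theorem 1* (multiclass queue). Consider the problem of computing $Z^{\rm OPT}$ for model (a) to within a given $\delta>0$.

(a) With the data and $\delta$ written in binary, the problem is EXPTIME-hard and is solvable in exponential time. In particular, it has no polynomial time algorithm.

(b) With the data and $\delta$ written in unary, it is PSPACE-hard.

*Theorem 2* (single-class queue). Computing $Z^{\rm OPT}$ for model (b) to within $\delta$ is NP-hard, even with the data and $\delta$ written in unary.

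The next result shows that the difficulty lies in choosing the actions as well as in evaluating them.

*Corollary 1* (regions and policies).

(a) No polynomial time algorithm constructs, from model (a) and a binary $\delta$, a linear program whose feasible set projects to within Hausdorff distance $\delta$ of the achievable region of mean queue lengths.

(b) Unless PSPACE = EXPTIME, no algorithm computes the actions of a $\delta$-optimal stationary control for model (a) in space polynomial in the binary lengths of the data, $\delta$ and the state.

(c) Unless NP $\subseteq$ BPP, no algorithm computes such actions for model (b) in time polynomial in the size of the data, $1/\delta$ and the number of jobs present.

## 3. Games and handshakes

### 3.1. Survival games

A *survival game* is specified by a horizon $T$, matrices $A$ and $A'$ with $m$ columns, and vectors $b$ and $d$. All entries lie in $\{0,1,2,3\}$, and $d\le D:=A\mathbf 1+A'\mathbf 1+b$. In round $t=1,2,\ldots$ a player sees a fair coin $\xi_t\in\{0,1\}$ and survives by choosing $y_t\in\{0,1\}^m$ such that

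$$Ay_t+A'y_{t-1}+\xi_tb=d. \tag{1}$$

The game is *winning* if, from some $y_0$, some strategy survives for ever whatever the coins. It is *losing* if, from every $y_0$, every strategy survives $T$ rounds with probability at most $1/2$. These are games against nature in the sense of Papadimitriou (1985).

We use two published results on public coin interactive proofs with perfect completeness and soundness error at most $1/2$.

(i) Every language in P has such a proof whose verifier uses polynomial time and logarithmic space (Goldwasser *et al.*, 2015).

(ii) Every language in PSPACE has such a proof whose verifier uses polynomial time (Shamir, 1992).

*Lemma 1.* For each language in EXPTIME, a polynomial time map sends members to winning games and non-members to losing games, with $T$ at most exponential in a polynomial. For languages in PSPACE, $T$ may be taken polynomial. For languages in NP we may also take $b=0$.

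*Proof.* Apply (i) to an exponentially padded version of the language. This gives a verifier which uses polynomial space and exponential time. For PSPACE use (ii), and for NP use a verifier without coins.

Append to the verifier's configuration a step counter modulo $T_0$, a power of 2 exceeding its running time. A halted verifier stays put. When the counter wraps round, the configuration is reset to the initial one, and the player survives only if the verifier had accepted. One step is computed by a polynomial size circuit of NAND gates from the old configuration, a coin and a bit supplied by the prover.

Let $y_t$ list the prover's bit, the complemented coin, the gate values and one slack bit per gate. The old configuration is read from $y_{t-1}$. The relation $w=\mathrm{NAND}(u,v)$ holds exactly when $u+v+2w+s=3$ for some bit $s$. The coin enters through an equation $y+\xi_t=1$, and survival through an equation $y=1$. These equations have the form (1).

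Perfect completeness gives a winning game. From any $y_0$ a reset occurs within $T_0$ rounds, so soundness gives a losing game with $T=2T_0+1$. □

### 3.2. Processes

A *process* runs repeatedly through a cycle of labels. One kind of process is called the *clock*. A *handshake* is possible when a clock and a process of another kind show the same label, and it advances both by one label. The clock's sequence must thus be a shuffle of the other sequences. The idea comes from the NP-completeness of shuffle problems (Mansfield, 1983; Warmuth and Haussler, 1984). We need a recurrent random version which is sound from every initial state.

Below, the first subscript of a label is read modulo 3. For a vector $v$, let $e_t^v$ denote $v_1$ copies of the label $e_{t,1}$, followed by $v_2$ copies of $e_{t,2}$, and so on. Write $A_j$ and $A'_j$ for columns. *Generation* $t$ consists of the processes with cycles

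$$\#\ \alpha_{t,j}\ e_t^{A_j}\ e_{t+1}^{A'_j}\ \omega_{t,j}\qquad\text{and}\qquad \#\ \alpha_{t,j}\ \omega_{t,j},\qquad 1\le j\le m, \tag{2}$$

together with a coin process. Here $\#$ stands for a label private to each process. On passing its own $\#$, the coin process draws $\xi_t$. It continues with $e_t^b\,\omega_{t,0}$ if $\xi_t=1$ and with $\omega_{t,0}\,e_t^b$ if $\xi_t=0$. It is deterministic when $b=0$.

Let $\#_t$ be the string of the private labels of generation $t$. Put $\alpha_t=\alpha_{t,1}\cdots\alpha_{t,m}$ and $\omega_t=\omega_{t,1}\cdots\omega_{t,m}$. The clock's cycle consists of rounds $t=0,1,2$, where round $t$ is

$$\#_t\ \ \alpha_t\ \ e_t^{d}\ \ \omega_{t-1,0}\ \ \omega_{t-1}\ \ \alpha_{t-1}\ \ e_{t-1}^{D-d}\ \ \omega_{t-2}. \tag{3}$$

There are $n=6m+4$ kinds of process. Let $\ell$ be the length of the clock's cycle, which is also the total length of the other cycles. Put $H=(n+T+3)\ell$.

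*Lemma 2.*

(a) If the game is winning, one copy of each process can perform handshakes for ever, after a start-up in which each advances alone by at most one cycle. The numbers of cycles completed by different processes never differ by more than 3.

(b) If the game is losing, any collection of at most $n$ processes, of any kinds and in any states, completes $H$ handshakes with probability at most $1/2$ under any strategy.

*Proof.* For part (a), follow a winning strategy. In round $t$ give $\alpha_{t,j}$ to the first process in (2) if $y_{t,j}=1$, and to the second otherwise. Call that process *early* and its companion *late*.

By equation (1), the string $e_t^d$ is exactly what is needed by the early processes of generations $t$ and $t-1$, together with the coin process if $\xi_t=1$. The late processes of generation $t$ take $\alpha_t$ in round $t+1$. The string $e_t^{D-d}$ which follows is exactly what is needed by the late processes of generations $t$ and $t-1$, together with the coin process if $\xi_t=0$. Generation $t$ therefore completes its cycles by the end of round $t+2$. To start, let generations 1 and 2 perform alone their parts of rounds 1 and 2, and begin the clock at round 3.

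For part (b), we may assume that a clock is present. If some other kind is missing, no clock can pass its private label, so at most $n\ell$ handshakes occur. Otherwise there is exactly one copy of each kind. Within $\ell$ handshakes a round begins, which we renumber as round 0.

In each round $t\ge0$, the string $\#_t$ places both processes (2) at $\alpha_{t,j}$. Exactly one of them takes that label, and this defines $y_{t,j}$ before $\xi_{t+1}$ is drawn. The late one is blocked until after $\omega_{t,j}$ has been issued in round $t+1$. The early one must therefore take that label, and so must have taken all its $e$-labels from the strings $e_t^d$ and $e_{t+1}^d$. The late one takes nothing from these strings. Likewise the coin process takes $e_t^b$ from $e_t^d$ if $\xi_t=1$, and nothing if $\xi_t=0$.

Counting the labels in $e_t^d$ shows that completion of rounds $0,\ldots,T+1$ implies equation (1) for $1\le t\le T$. This has probability at most $1/2$. □

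## 4. A multiclass queue on two servers

### 4.1. Interlocking words

Give the labels distinct binary names of equal length. Let $k(x)$ be the name of label $x$ with 0 replaced by 01 and 1 by 10, and let $\bar k(x)$ be its complement. We spell $x$ by the *word*

$$01\,0000\,1111\,0\,k(x)\ \text{ in the clock},\qquad 00\,1111\,0000\,1\,\bar k(x)\ \text{ in other processes}. \tag{4}$$

All words have the same length $L$ and begin with 0. The two spellings of a label have no 1 in a common position.

*Lemma 3.* Suppose that two concatenations of words, with any offset, have no 1 in a common position throughout an interval. Then each word lying at least $L$ positions from both ends of the interval is exactly opposite the other spelling of the same label.

*Proof.* The only runs of four or more 0s in a concatenation are the blocks 0000 displayed in (4). The block 1111 of our word is therefore opposite the block 0000 of another word. That word's own block 1111 is adjacent, and must in turn be opposite a block 0000. The only such block adjacent to our block 1111 belongs to our word. Hence the words are aligned and of opposite kinds. Finally, $k(x)$ and $\bar k(x')$ have a common 1 unless $x=x'$. □

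### 4.2. Two systems

Put $\tau=(H+4)L$ and $Q=\max\{Q_0,(n\tau)^2\}$, and set

$$F=Q^2,\quad K=Q^4,\quad R=Q^{10},\quad p=Q^{-7},\quad \kappa=Q^{-9},\quad \epsilon=Q^{-32},\quad h=Q^{-\gamma},$$

$$\nu=(2-p)(1-\epsilon),\qquad q=\nu h/p,\qquad \theta=h/2 .$$

Here $\gamma\ge50$ and $Q_0$ are sufficiently large absolute integers. Constants implied by $O(\cdot)$, and those written $c_0>0$, are absolute.

Jobs arrive at rate $p$ and are called *new*. After one service a new job leaves, except that with probability $q$ it becomes *long*. A long job makes one transition per service, repeating until it leaves the *lap*

$$\text{gate }1,\ \text{era }1,\ \text{gate }2,\ \text{era }2,\ \ldots,\ \text{gate }n,\ \text{era }n,\ \text{filler}.$$

Each gate is a single state. In era $k$ the job runs through cycles of the $k$th process, spelling each label at one letter per service. A job in an era is *open*. Gate and filler states are *free*.

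Each state $s$ has a weight $w(s)$, as follows.

| State | Weight |
|---|---|
| free | $0$ |
| first letter of a word | $\kappa$ |
| any other letter 0 | $p$ |
| letter 1, or new job | $1$ |

In *system I*, arrivals are Poisson. An era ends with probability $1/K$ after each cycle, and the filler is one state with exit probability $1/F$. Independently, a long job leaves with probability $h$ at each service. There are $O(\ell L)$ states.

*System II* is defined when $b=0$, and its arrivals are Bernoulli. Each era has exactly $K$ cycles and the filler has exactly $F$ states. The lap is thus a deterministic cycle, whose states we number modulo its length $\Lambda$. A long job served in state $s$ stays with probability

$$(1-h)\,r(s)/r(s+1),\qquad\text{where } r(s)=1-\theta w(s). \tag{5}$$

In both systems a lap has mean length $O(Q^5)$. A long job leaves at each service with probability between $h/2$ and $2h$, and its mean remaining service is $1/h+O(1)$. For system II this mean is $\sum_{t\ge0}(1-h)^tr(s)/r(s+t)$. Work therefore arrives at rate $2-\iota$, where $\epsilon\le\iota\le2\epsilon$.

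Let $N$ be the number of long jobs, $I$ the number of idle servers and $Y$ the total mean remaining service. The conditional mean increment of $Y$ between decision epochs is $I-\iota$.

*Lemma 4.* Under every control, and given any past, the time $\sigma$ between successive empty states satisfies $P(\sigma>t)=O\{\exp(-c_0\epsilon^2h^2t)\}$.

*Proof.* Observe the system just before arrivals, and add $8/h$ to the total mean remaining service when the system is not empty. With two or more jobs this quantity has drift at most $-\epsilon$. With one job the system empties with probability at least $3h/8$, so the drift is at most $-1$. The increments are $O(1/h)$ times one plus the number of arrivals. The exponential supermartingale with parameter a small multiple of $\epsilon h^2$ gives the bound. □

The number of jobs consequently has moments bounded by polynomials in $Q$, uniformly in time. Also, by the renewal reward argument,

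$$Z^{\rm OPT}=\inf\ E(\text{cost between successive empty states})/E(\sigma). \tag{6}$$

Write $\langle X\rangle$ for the long run average of the expectation of $X$. We take it along a sequence of horizons which realizes $Z^u$ and on which the countably many averages used below converge. The *frequency* of an event is the average of its indicator. The increments of any polynomially bounded function of the state have average 0. In particular $\langle I\rangle=\iota$.

Laps start at rate at most $pq+2/K$, and each contains on average at most $n+F$ free services. Hence

$$\text{free states are served or entered with frequency } O(Q^{-2}). \tag{7}$$

Let $C$ be the total weight of the jobs which are present but not served.

*Proposition 1* (waiting cost). The following hold in both systems.

(a) If the game is losing, every control has $\langle C\rangle\ge(n-5/4)\kappa$.

(b) If the game is winning, some control which gives priority to new jobs has $\langle C\rangle\le(n-7/4)\kappa$. Its choice among long jobs when $N=2$ may be prescribed arbitrarily.

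### 4.3. Proof of proposition 1, part (a)

We may suppose that $\langle C\rangle\le n\kappa$. Call a slot *faulty* if any of the following occurs:

(i) a server is idle or serves a new job;

(ii) a free state is served or entered, or a long job leaves;

(iii) an open job waits at a letter other than the first of a word;

(iv) two jobs are at a letter 1.

Events (i) and (ii) have frequency $O(Q^{-2})$, and (iii) has frequency at most $\langle C\rangle/p$. Event (iv) is determined before the slot's arrivals. With probability at least $p/2$ an arrival then brings a third job of weight 1, and one of the three must wait. So (iv) has frequency at most $2\langle C\rangle/p$. Faults thus have frequency $O(nQ^{-2})$.

During $\tau$ consecutive slots without a fault, the set of open jobs is fixed. We may label the servers so that each works through whole words without interruption, and the two never meet a letter 1 together. By lemma 3 the open jobs perform at least $H$ handshakes. By lemma 2, whenever at most $n$ jobs are open, a fault follows within $\tau$ slots with conditional probability at least $1/2$.

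The frequency with which at most $n$ jobs are open is therefore $O(n\tau Q^{-2})$. In every other slot at least $n-1$ open jobs wait. Hence
$$\langle C\rangle\ge(n-1)\kappa\{1-O(n\tau Q^{-2})\}\ge(n-5/4)\kappa .\qquad\square$$

### 4.4. Proof of proposition 1, part (b)

New jobs have priority, and all other activity pauses when two or more are present. To serve a long job *solo* is to serve it alongside a new job if there is one, and otherwise alongside the job which has been longest in the filler.

A handshake is performed by serving its two words in step. If a slot occurs in which only one server is available, it goes to the job at a letter 1, or to either job if neither is. That job finishes its word solo, and then the other does so.

Put $N_0=(n+1)R+1$. While $N<N_0$ we use any non-idling rule for the long jobs. Otherwise we use the following two routines. Say that the system is *ready* if

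- each of gates $2,\ldots,n$ holds $R$ jobs;
- the filler holds $R$ or $R+1$ jobs, at most two of which have been served there;
- all other long jobs, at least $R$ of them, are at gate 1.

*Batch.* From a ready state, take $R$ jobs at each gate as the supply for the corresponding era. Open one job of each kind and follow lemma 2, part (a), performing the start-up solo. When a job finishes its era, replace it from the supply. Gates are passed solo.

When some supply is exhausted, take the remaining jobs of all the supplies through their eras solo, one at a time. The batch *fails* if the jobs which were initially in the filler are used up by this point. Finally *thin* the filler, by serving its two oldest jobs until at most $R+1$ remain. The system is then ready again, and the next batch begins.

*Reset.* This is invoked when $N$ rises to $N_0$ or above, when a long job leaves, or after a failure. Select $N_0$ jobs which include all those not at gate 1. Such a selection is always possible under our rules. Using one of them as a partner, move the others one at a time until $R$ are at each of gates $2,\ldots,n$ and $2R$ are at the start of the filler. Move the partner solo to gate 1, declaring failure if this uses up $R$ filler jobs. Then thin the filler. A reset takes $O(Q^{16})$ services on average.

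We first bound the new jobs. Let $W$ be the number left over from the previous slot. It obeys $W'=(W+\text{arrivals}-2)^+$. Thus $W$ has an exponential tail and $\langle W\rangle=O(p^3)$, and two or more new jobs are present with frequency $O(p^2)$.

Next we show that failures have frequency $O\{\exp(-c_0Q)\}$. Outside events of that frequency, Chernoff bounds give the following within a batch.

- Each supply provides $RK$ cycles, to within $QK\sqrt R$.
- The eras are completed within $Q^{16}$ slots, during which $O(Q^9)$ new jobs are served.
- The initial filler jobs provide at least $RF/2=Q^{12}/2$ services.

The gates, the start-up, the unmatched cycles and the interrupted handshakes then need at most
$$nR+O(\ell LQK\sqrt R)+O(LQ^9)=O(Q^{11})$$
solo services, so the batch does not fail. In a reset, the partner's journey has an exponential tail of scale $O(Q^5)$, and the same bound on the filler applies.

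Call a slot *exceptional* if $N<N_0$ or a reset is in progress. This is determined before the arrivals. Its frequency is therefore at most $O(p^3)$ plus twice the frequency of exceptional slots containing no new job. Resets contribute $O[Q^{16}\{h+\exp(-c_0Q)\}]$ to the latter.

To deal with $N<N_0$, put $Y_0=2N_0/h$ and $f(Y)=\{(Y_0-Y)^+\}^2$. Then
$$f(Y')-f(Y)\ge f'(Y)(Y'-Y)+\{(Y-Y')^+\}^2\,1\{Y\le Y_0\}.$$
The first term has conditional mean at least $-2Y_0I$. If $1\le N<N_0$ and no new job is present, the second has conditional mean at least $c_0/h$, because a served job may leave. Averaging shows that such slots have frequency $O(N_0\epsilon)$. Empty slots have frequency at most $\epsilon$.

Since $N_0\le Q^{11}$, exceptional slots have frequency $O(Q^{-21})$. At most $N_0$ long jobs ever have positive weight, so long jobs in these slots contribute $O(\kappa/Q)$ to $\langle C\rangle$.

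Within a batch at most $n$ jobs are open. Two of them are in service except with frequency $O(Q^{-2})$, by (7). Jobs waiting at first letters therefore contribute at most $(n-2)\kappa+O(\kappa Q^{-2})$. Interrupted handshakes contribute $O(Lp^2)$, since the displaced job is at a letter 0. Waiting new jobs and slots with two new jobs in service contribute a further $O(p^2)$. Altogether $\langle C\rangle\le(n-2)\kappa+O(\kappa/Q)$. □

### 4.5. Proof of theorem 1

Take system I, with its states as classes and costs $c_s=w(s)+\delta_0$. By lemma 4 we can choose $\delta_0>0$, an inverse power of $Q$, so that it adds at most $\kappa/10$ to the cost of any control.

The rate at which each class is served is fixed by the traffic equations. The average weight in service is therefore a constant $Z_0$ which is computable in polynomial time, and
$$0\le Z^u-Z_0-\langle C\rangle\le\kappa/10 .$$
By proposition 1, knowing $Z^{\rm OPT}$ to within $\kappa/10$ distinguishes winning from losing games.

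The number of classes is polynomial in the size of equation (1), and all numerators and denominators are polynomial in $Q$. Lemma 1 now gives both hardness statements. The time hierarchy theorem gives P $\neq$ EXPTIME.

For the upper bound, consider any instance, and let $\Pi$ denote quantities exponential in a polynomial of the input length. While two jobs are present, the mean remaining service has drift at most $-1/\Pi$. A lone job leaves within $|E|$ slots, before any arrival, with probability at least $1/\Pi$. So $\sigma$ has an exponential tail of scale $\Pi$ under every control, and in equation (6) we may cut off after $\Pi$ slots and $\Pi$ arrivals. For a trial value $z$, backward induction over $\Pi$ states minimizes the expectation of the cost less $z\sigma$. Bisection on $z$ completes the computation. □

## 5. A single-class queue

We now take system II and charge 1 for every job. The state of a job is a function of the service that it has received, so this is a single-class queue. The weights enter only through the hazard rates (5). We shall show that the mean number of jobs nevertheless reveals $\langle C\rangle$. Since the effect is of order $h\kappa$, the slots in which the system is nearly empty must be accounted for precisely.

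Write $\tilde O(x)$ for a quantity bounded by $Q^kx$, where $k$ is an absolute constant *not depending on* $\gamma$.

The increments of $hY$ are bounded, with conditional mean $h(I-\iota)$ and second moment $O(h/p)$. Moreover $I=0$ when $hY>2$. Averaging the increments of $\exp(c_0\epsilon phY)$ therefore gives $\langle\exp(c_0\epsilon phY)\rangle=O(1)$. Since $N\le2hY$,

$$\langle N^k\rangle=\tilde O(1),\qquad k\le 4, \tag{8}$$

under every control.

### 5.1. A work decomposition law

At the start of a slot let $W$ be the number of new jobs left over. Let $a\in\{0,1\}$ be the arrival and $i$ the number of new jobs served, so that $W'=W+a-i$.

For the analysis only, mark each left-over new job with probability $q$ and each long job in state $s$ with probability $r(s)$. The marks are independent and are hidden from the controller. Let $B$ be the number of marked jobs and $j$ the number of marked long jobs served.

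Regard a departed job as having marking probability 0. Serving a new job leaves its expected marking probability equal to $q$. By (5), serving a long job multiplies its expected marking probability by $1-h$. Hence, given the history and the action, the number marked at the next slot has the same law as

$$B'=B+a\chi-\mathrm{Bin}(j,h), \tag{9}$$

where $\chi$ is Bernoulli with mean $q$. In this sense the marked jobs form a queue with geometric service times.

Put $j^*=\min(B,2-a)$. We solve the Poisson equation for the chain (9) with $j=j^*$ and cost $B$. Write $z_0$ for its average cost and $G$ for its relative value function, and let $\psi(k)=h\{G(k)-G(k-1)\}$, with $\psi(0)=0$. The equations are

$$
\begin{aligned}
z_0&=\nu\psi(1),\\
z_0&=1+\nu(1-h)\psi(2)-(1-\nu h)\psi(1),\\
z_0&=k+\nu(1-h)\psi(k+1)-\{2-p-(1-p+\nu)h\}\psi(k)-(1-p)h\,\psi(k-1),\quad k\ge2 .
\end{aligned}
$$

The recursion has a characteristic root $\zeta=O(h)$. Substituting $\psi(k)=(k+v_1)/\{(2-p)\epsilon\}+v_2\zeta^{k-1}$ leaves three linear equations for $z_0$, $v_1$ and $v_2$. At $h=0$ they are non-singular, with inverse $\tilde O(1)$. Solving them there gives

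$$\psi(1)=\frac1{\epsilon(\nu+\epsilon)}+\tilde O(h),\qquad \psi(k)=\frac{k-1+(\nu+\epsilon)^{-1}}{(2-p)\epsilon}+\tilde O(h),\quad k\ge2. \tag{10}$$

In particular $\psi(k)\ge1$ for $k\ge1$, and $\psi$ has increments $O(1/\epsilon)$.

Define the *wasted service* $\Omega$ to be $2-i-j$ if $B\ge2$ and $B-j$ if $B\le1$. It is non-negative. Let $w_{\rm all}$ be the total weight of the long jobs, and $w_{\rm ser}$ the weight of those served.

*Lemma 5* (work decomposition). For every control,

$$Z^u=p+z_0+\theta\langle w_{\rm all}\rangle+\{1+\tilde O(h)\}\langle\Omega\,\psi(B)+W\rangle . \tag{11}$$

*Proof.* Put $\mu(k)=\psi(k)1\{k\ge2\}$ and use the potential function $G(B)+W\mu(B)$.

In equation (9), replacing $j+1$ by $j$ increases the mean of $G(B')$ by
$$E\,\psi\{B+a\chi-\mathrm{Bin}(j,h)\}=\psi(B)+\tilde O(h).$$
The second part of the potential has conditional mean increment $(a-i)\mu(B)+\tilde O(h)W'$. Since $a$ is independent of $B$, the Poisson equation gives
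$$\langle B\rangle=z_0+\langle(j^*-j)\psi(B)+(a-i)\mu(B)\rangle+\tilde O(h)\langle|j^*-j|+W\rangle .$$
The expression in the middle average equals $\Omega\psi(B)$, and $|j^*-j|\le\Omega+W+W'$. Finally $Z^u=p+\langle N+W\rangle$ and $\langle B\rangle=\langle N-\theta w_{\rm all}+qW\rangle$. □

### 5.2. Recovery of the waiting cost

*Proposition 2.* There is a constant $Z_*$, computable to within $h^2$ in time polynomial in $Q$, such that every control with $Z^u\le Z^{\rm OPT}+h$ satisfies

$$Z^u\ge Z_*+\theta\langle C\rangle-\tilde O(h^{3/2}). \tag{12}$$

Every control which gives priority to new jobs, and follows a certain rule when $N=2$, satisfies $Z^u=Z_*+\theta\langle C\rangle+\tilde O(h^{3/2})$.

*Proof.* Call a slot *regular* if $W=W'=0$. In a regular slot $\Omega=0$ if all long jobs are marked. If exactly one is unmarked, then $\Omega=1$ when that job is served and another long job waits, and $\Omega=0$ otherwise. The mean of $\Omega\psi(B)$ over the marks is therefore

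$$\theta\,w_{\rm ser}\,\psi(N-1)\,1\{N+a\ge3\}+\tilde O(h^2)(1+N)^3 . \tag{13}$$

Under priority to new jobs every slot is regular. Expressions (8), (11) and (13) then give $Z^{\rm OPT}\le p+z_0+\tilde O(h)$. The averages in equation (11) are non-negative, so every control under consideration has $\langle\Omega\psi(B)+W\rangle=\tilde O(h)$. In particular, irregular slots have frequency $\tilde O(h)$.

Put $\phi(k)=1+\psi(k-1)1\{k\ge3\}$, and note that $C=w_{\rm all}-w_{\rm ser}+W'$. Using (8) and the Cauchy–Schwarz inequality on the irregular slots, we obtain

$$Z^u\ge p+z_0+\theta\langle C\rangle+\theta\langle\phi(N)w_{\rm ser}\rangle+\theta\psi(1)\langle a\,w_{\rm ser}1\{N=2\}\rangle-\tilde O(h^{3/2}). \tag{14}$$

Under priority to new jobs there is equality to this accuracy. It remains to evaluate the last two averages.

*The law of $N$.* Let $\eta_0=0$, $\eta_1=1$ and $\eta_k=2-p$ for $k\ge2$, and let $P_k$ be the frequency of $B=k$. Equate the rates of crossing between $\{B\le k\}$ and its complement under (9). Since $\langle|j-j^*|\rangle=\tilde O(h)$, this gives
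$$\sum_k|\nu P_k-\eta_{k+1}P_{k+1}|=\tilde O(h).$$
Solving the recursion, $P$ is within $\tilde O(h)$ in total variation of the law
$$\pi_0=\epsilon/(\nu+\epsilon),\qquad \pi_k=\nu\pi_0(1-\epsilon)^{k-1},\quad k\ge1 .$$
The same is true of the frequencies of $N$, because $B\ne N$ has frequency $\tilde O(h)$.

*The weight in service.* Let $\bar w$ be the mean weight round the lap. Choose $g$ with $g(s)-g(s+1)=w(s)-\bar w$ and $|g|\le\Lambda$. Use the potential $\phi(N)\sum g(s)$, the sum being over the long jobs. The set of long jobs changes with conditional probability $\tilde O(h)$ in each slot. So, with error $\tilde O(h)$, the weight of each served job may be replaced by $\bar w$ in $\langle\phi(N)w_{\rm ser}\rangle$. A regular slot serves $\min(N,2-a)$ long jobs. Hence, by (8),

$$\langle\phi(N)w_{\rm ser}\rangle=\bar w\sum_k\pi_k\eta_k\phi(k)+\tilde O(h^{1/2}). \tag{15}$$

*Two long jobs.* Consider two permanent jobs on the lap. When $a=0$ both advance at no cost. When $a=1$ one of them is chosen to advance, at a cost equal to its weight. This is a Markov decision process with $\Lambda^2$ states.

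Any prescribed difference between the two positions can be reached within $\Lambda$ arrivals. The next $\Lambda$ slots then contain no arrival with probability at least $1/2$. Thus any state can be reached from any other in mean time $O(\Lambda/p)$. The process consequently has a constant minimal average cost $z_2$, computable by linear programming, and its optimality equation has a solution $f_2$ (Puterman, 1994, chapters 8 and 9). The bound on the hitting times allows us to take $|f_2|=O(\Lambda/p)$.

Use the potential $f_2\,1\{N=2\}$ in the queue. Irregular slots and changes to the set of long jobs have frequency $\tilde O(h)$, so

$$\langle a\,w_{\rm ser}1\{N=2\}\rangle\ge\pi_2z_2-\tilde O(h). \tag{16}$$

There is equality to this accuracy if the optimal two-job rule is used.

The proposition follows from (14)–(16) with
$$Z_*=p+z_0+\theta\Big\{\bar w\sum_k\pi_k\eta_k\phi(k)+\psi(1)\pi_2z_2\Big\}.$$
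The series can be summed in closed form, and $z_0$ and $\psi$ involve only one square root. □

### 5.3. Proofs of theorem 2 and corollary 1

For a language in NP, lemma 1 gives $b=0$ and a polynomial $Q$. Fix $\gamma$ so large that the errors in proposition 2 are below $\theta\kappa/20$. By proposition 1,
$$Z^{\rm OPT}\le Z_*+(n-1.7)\theta\kappa\ \text{ if the game is winning},\qquad Z^{\rm OPT}\ge Z_*+(n-1.3)\theta\kappa\ \text{ if it is losing}.$$

To obtain finite support, cap the service time at $S$. The proof of lemma 4 applies to the capped queue with the same potential function, since capping only adds downward jumps. From an empty state the two queues coincide until $S$ slots have passed, and the cost until the next empty state is at most $\sigma^2$. By equation (6), a sufficiently large power $S$ of $Q$ changes $Z^{\rm OPT}$ by less than $\theta\kappa/20$.

The list of hazard rates now has polynomial length, with polynomially bounded numerators and denominators. Accuracy $\delta=\theta\kappa/20$ decides the game. This proves theorem 2. □

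Part (a) of corollary 1 follows from theorem 1, because linear programs are solvable in polynomial time.

For parts (b) and (c), simulate the proposed control between successive empty states. By lemma 4, a number of slots polynomial in $Q$ estimates its cost accurately enough to decide the game with bounded error. In part (c) this takes randomized polynomial time. In part (b) it takes randomized polynomial space and at most exponential time, and can therefore be carried out in deterministic polynomial space (Borodin *et al.*, 1983). □

## 6. Comments and plans for future work

The results locate a boundary of the achievable region approach. With one server, linear optimization over the region is carried out by a greedy algorithm. With two, no efficiently constructed linear program can describe the region to arbitrary accuracy, even with auxiliary variables. A general and efficient theory of parallel servers must accept an error term, as the approximate conservation laws of Dacre *et al.* (1999) do.

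### 6.1. Coarser accuracy

Our gaps are inverse polynomial in theorem 1, part (b), and in theorem 2, and inverse exponential in theorem 1, part (a). They are consistent with the heavy traffic optimality of index policies. We have not determined whether the two-server problem can be approximated within every fixed factor greater than 1 in polynomial time.

### 6.2. Other regimes

The construction relies on a backlog of jobs and on servers which work in step. We have not treated loads bounded away from 1, continuous time or service times which are known on arrival. It would also be of interest to know whether the single-class problem is hard for a class larger than NP.
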